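# Inference with Interleaved Conditional Gaussian Probabilistic Decision Graphs: Beating Enumeration across Narrow Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Nielsen, Gámez and Salmerón showed how to answer posterior queries in a conditional Gaussian probabilistic decision graph (CG-PDG) in time linear in its size. When the continuous variables do not split into independent groups, that size is at least the number $H$ of Gaussian components. We allow discrete and continuous variables to be interleaved, and answer the same queries in time sublinear in $H$. The graph must have a balanced cut crossed by few nodes and by a fixed number $k$ of continuous variables. For rational inputs, any evidence $\mathbf y$ of positive density and any fixed $\eta>0$, the expected time is $H^{1-1/(2k+2)+\eta}$, up to factors polynomial in the input size and the number of output bits. The exponent drops to $k/(k+1)+\eta$ if these factors may also be polynomial in $\log(1/p(\mathbf y))$. No bound on condition numbers is needed. The result covers switching linear dynamical systems with a $k$-dimensional state. A smaller saving in the exponent holds for all CG Bayesian networks with bounded treewidth and bounded discrete state spaces.

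*Keywords:* Probabilistic decision graphs, Conditional Gaussian distribution, Inference, Switching linear dynamical systems, Polynomial partitioning

## 1. Introduction

Probabilistic decision graphs (PDGs) originate in [1, 2] as models for discrete variables. Nielsen, Gámez and Salmerón [3] extended them to Conditional Gaussian (CG) distributions. Their main inference result [3, Theorem 1 and Proposition 4] obtains posterior probabilities, densities, means and variances in time linear in the size of the compiled graph, provided that no observed continuous variable lies below an unobserved one. They also give a translation into CG-PDGs from junction trees with a strong root [3, Theorem 2].

These bounds pay for every Gaussian component separately. A switching linear dynamical system with $s$ regimes and $T$ steps has $H=s^T$ components in general, and then every CG-PDG for it has at least $H$ nodes. The same enumeration takes place in strong junction trees [4, 5], in exact two-filter smoothing [7] and in exact elimination in hybrid factor graphs [8]. In practice it is avoided by sampling, pruning or merging components. Lerner and Parr [6] proved that even a coarse approximation is NP-hard for a scalar state, so a polynomial bound cannot be expected for arbitrary parameters.

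This leaves open whether all $H$ components must be visited. Following the meet-in-the-middle method of Horowitz and Sahni [9], one can list about $\sqrt H$ Gaussian factors for each half of the model. The integrals of all their pairwise products must then be added. The fast Gauss transform [10] does this for a common covariance matrix. Here, however, both factors of a pair may have arbitrary shapes, orientations and scales.

In this paper we define *interleaved* CG-PDGs, which include the graphs of [3], and extend the inference theorem to them for arbitrary evidence. We prove that a cut crossed by a fixed number $k$ of continuous variables lowers the exponent of the running time (Theorem 1). For switching systems with a $k$-dimensional state and rational parameters, the factor $s^T$ becomes

$$s^{\left(\frac{2k+1}{2k+2}+\eta\right)T}\ \text{ for any evidence},\qquad s^{\left(\frac{k}{k+1}+\eta\right)T}\ \text{ if }\log(1/p(\mathbf y))\text{ is polynomially bounded}.$$

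Theorem 2 gives a saving for networks of bounded treewidth, with bounded state spaces, that requires no strong root. To our knowledge, these are the first worst-case bounds of the form $H^{1-\delta}$ for either class with unrestricted means, coefficients and positive variances. Answers are computed to $b$ bits at a cost polynomial in $b$. Randomness affects only the running time. The hidden factors grow rapidly with $k$, and we make no practical claim.

The main tool partitions all pairs of factors into rectangles on which a determinant has constant sign. It uses Guth's polynomial partitions [11], computed by sampling as in [12]. Ezra and Sharir [13, 14] used such partitions for intersection searching in dimensions three and four, which is the closest geometric work we know. The alternation between a problem and its dual comes from algorithms for Hopcroft's problem [15, 16], and series expansion on rectangles is the principle of [10].

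## 2. The Conditional Gaussian model and Gaussian factors

As in [3], $\mathbf W$ and $\mathbf Z$ are the discrete and the continuous variables, $\mathbf X=\mathbf W\cup\mathbf Z$, and $R(W)$ is the state space of $W$. A distribution is CG if $\mathbf Z$ is Gaussian given each configuration of $\mathbf W$. Evidence is an assignment $\mathbf Y=\mathbf y$ to any subset of $\mathbf X$, and $p(\mathbf y)$ is its probability or density.

A *Gaussian factor* is a function $c\,e^{-q(\mathbf z)}$, where $c\ge0$ and $q(\mathbf z)=(\mathbf z,1)^{\mathsf T}A(\mathbf z,1)$ for a rational positive semidefinite matrix $A$. We write $A^\circ$ for $A$ without its last row and column. Suppose that $\mathbf z=(\mathbf z',\mathbf x)$, and that the principal submatrix $\hat A$ indexed by $\mathbf z'$ is positive definite of order $d$. Then

$$\int e^{-q(\mathbf z',\mathbf x)}\,d\mathbf z'=\pi^{d/2}(\det\hat A)^{-1/2}\exp\Big(-\min_{\mathbf z'}q(\mathbf z',\mathbf x)\Big).\tag{1}$$

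This is a Gaussian factor in $\mathbf x$. Its matrix is a Schur complement of $A$ and is computable in polynomial time. If $A^\circ$ is positive definite, then $\min q=\det A/\det A^\circ$.

A rational number has *length* at most $L$ if its reduced numerator and denominator are less than $2^L$ in absolute value. Running times count bit operations on a random access machine. Constants, and the degrees of polynomials written $\mathrm{poly}$, may depend on the quantities declared fixed. Very small positive numbers are stored in floating point, with the exponent in binary.

## 3. Interleaved CG-PDGs

We remove two structural restrictions from the model of [3].

**Definition 1 (Interleaved CG-PDG).** *Let $F$ be any directed forest over $\mathbf X$. An interleaved CG-PDG $G$ consists of the following.*

1. *Each variable has a non-empty set of nodes, and each root of $F$ has exactly one.*
2. *For each node $\nu$ of $X$, each state $x$ of $X$ and each child $X'$ of $X$, one node $succ(\nu,X',x)$ of $X'$ is specified. For this purpose a continuous variable has a single state.*
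3. *A node of a discrete variable stores a probability table. A node $\nu$ of a continuous variable stores a density $\mathcal N(z;\alpha_\nu+\boldsymbol\beta_\nu^{\mathsf T}\mathbf u,\sigma_\nu^2)$, where $\sigma_\nu^2>0$ and $\mathbf u$ lists the continuous ancestors of the variable.*

Following successors from the roots, a configuration $\mathbf w$ *reaches* one node of each variable. The product of the local functions at these nodes is a CG density. The size $|G|$ counts nodes, edges and parameters.

We call the CG-PDGs of [3] *ordinary*. In them no discrete variable lies below a continuous one, and the successors of continuous nodes are not shared.

**Example 1.** A switching linear dynamical system has a Markov chain of regimes $W_1,\dots,W_T$, each with $s$ states. Given $W_t$, the state $\mathbf Z_t\in\mathbb R^k$ is an affine function of $\mathbf Z_{t-1}$ plus non-degenerate Gaussian noise. An output $\mathbf O_t$ depends on $\mathbf Z_t$ in the same way. All parameters may vary with $t$ and $W_t$.

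Let $F$ be the path $W_1,\mathbf Z_1,\mathbf O_1,W_2,\dots$, with vectors listed by coordinates. Give every variable after $W_1$ one node for each value of the latest preceding regime. This is an interleaved CG-PDG of polynomial size.

**Proposition 1.** *Suppose that a CG distribution has $H$ different conditional laws of $\mathbf Z$ given $\mathbf W$, and that under one of them $\mathbf Z$ does not split into two independent groups. Then every ordinary CG-PDG for it has at least $H$ nodes.*

**Proof:** In an ordinary CG-PDG the maximal continuous subtrees of $F$ are independent given $\mathbf W$, so there is only one such subtree. The node reached at its top determines all the nodes reached below it, and hence the law of $\mathbf Z$. The top variable therefore has at least $H$ nodes. ■

For generic parameters in Example 1, this applies with $H=s^T$.

## 4. Partitioning pairs by the sign of a determinant

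Let $I$ and $J$ be finite sets of *items*. A *rectangle* is a set $I'\times J'\subseteq I\times J$, and its *side* is $\max(|I'|,|J'|)$. For a given exponent $\gamma$, the *weight* of a family of rectangles is the sum of the $\gamma$-th powers of their sides.

**Definition 2 (Split determinant).** *A split determinant on $I\times J$ is the determinant of a rational square matrix in which a fixed set of columns depends only on $i\in I$, and the other columns depend only on $j\in J$. Rows may be used instead of columns.*

The *cells* of a non-zero polynomial are the connected components of the complement of its zero set. We use four known facts.

* **(F1)** Given a finite set of $a$-dimensional flats in $\mathbb R^d$ and $\Delta\ge1$, there is a non-zero polynomial of degree at most $\Delta$ each of whose cells meets at most a fraction $C_d\Delta^{a-d}$ of the flats [11, Theorem 0.3].
* **(F2)** A non-zero polynomial of degree at most $\Delta$ on $\mathbb R^d$ has at most $C_d\Delta^d$ cells. Any $t$ polynomials of bounded degree on $\mathbb R^d$ realise $O(t^d)$ sign vectors [17, Chapter 7].
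* **(F3)** Given finitely many semi-algebraic subsets of $\mathbb R^\rho\times\mathbb R^d$, there is a finite semi-algebraic partition compatible with them whose non-empty fibres over points of $\mathbb R^\rho$ are connected, and are either open or of dimension less than $d$. The connected components of the fibres of a semi-algebraic set are the non-empty fibres of finitely many disjoint semi-algebraic sets. Both constructions preserve definability over $\mathbb Q$. A first-order formula of fixed size with coefficients of length $L$ can be decided, and an algebraic solution found, in time $\mathrm{poly}(L)$ [17, Chapters 5 and 11].
* **(F4)** Fix a semi-algebraic family of sets and $\varepsilon>0$. With probability at least $3/4$, a random sample of constant size from a finite point set estimates, to within $\varepsilon$, the proportion of points in every member of the family [12, Theorem 1 and Proposition 4].

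**Proposition 2.** *Fix an integer $r\ge2$ and $\gamma>2-2/r$. Let $|I|,|J|\le m$, and consider a nowhere zero split determinant of order at most $r$ with entries of length at most $L$. In expected time $m^\gamma\,\mathrm{poly}(L,\log m)$, one can partition $I\times J$ into rectangles of total weight $O(m^\gamma)$, on each of which the determinant has constant sign.*

**Proof:** Pad the matrix with an identity block to order $r$. After reordering columns, the determinant is $\det[U_i\,|\,V_j]$, where $U_i$ and $V_j$ have $r_1$ and $r_2$ columns and $r_1+r_2=r$. If $r_1r_2=0$, two rectangles suffice, so assume otherwise.

*Step 1: duality.* Let the columns of $U_i^*$ be a rational basis of the orthogonal complement of the span of $U_i$, oriented so that $\det[U_i\,|\,U_i^*]>0$. Define $V_j^*$ in the same way. Let $u$ and $v$ be the exterior products of the columns of $U_i$ and $V_j$. Those of $U_i^*$ and $V_j^*$ are positive multiples of the Hodge duals $\star u$ and $\star v$. Since $\star u\wedge\star v=u\wedge v$,

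$$\operatorname{sign}\det[U_i^*\,|\,V_j^*]=\operatorname{sign}\det[U_i\,|\,V_j].\tag{2}$$

*Step 2: types.* Let $\Delta$ be a large constant, chosen in Step 4. Let $\mathcal P$ be the space of polynomials of degree at most $2\Delta$ on $\mathbb R^{r-1}$, and let $\rho=\dim\mathcal P$. By (F3), the cells of $h\in\mathcal P\setminus\{0\}$ can be numbered in a way that is semi-algebraic in $h$. For an $r\times a$ matrix $U$, with $a\in\{r_1,r_2\}$, put

$$\mathit{flat}(U)=\{x\in\mathbb R^{r-1}:(x,1)\in\operatorname{span}U\}.$$

Apply (F3) in $\mathcal P\times\mathbb R^{r\times a}$ to the conditions "$U$ has rank $a$" and "$\mathit{flat}(U)$ meets the $l$-th cell of $h$", for all $l$. Call the resulting fibres over $h$ *types*. A matrix is *regular* for $h$ if its type is open, and *exceptional* otherwise. Regular matrices have full rank.

Let $\mathcal U$ and $\mathcal V$ be open types with complementary numbers of columns, whose flats meet no common cell. We claim that $\det[U\,|\,V]$ has constant sign on $\mathcal U\times\mathcal V$.

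Suppose that it vanishes at $(U,V)$. Then the two spans share a vector $x\neq0$. For every linear map $g$ close to the identity, $gU\in\mathcal U$ and $gV\in\mathcal V$. The vectors $gx$ fill a neighbourhood of $x$, so one of them is a non-zero multiple of some $(x',1)$ with $h(x')\ne0$. The cell containing $x'$ meets both $\mathit{flat}(gU)$ and $\mathit{flat}(gV)$, a contradiction. The claim follows because $\mathcal U\times\mathcal V$ is connected.

*Step 3: general position.* Perturb all entries of the four families $U,V,U^*,V^*$ independently. Draw each perturbation uniformly from $Cm^{\rho+1}$ equally spaced values in an interval $[0,2^{-\mathrm{poly}(L)}]$, short enough that no sign in (2) changes. For a large constant $C$, the following holds with probability at least $3/4$.

> **(G)** In each family the flats are distinct and have dimension $a-1$, where $a$ is the number of columns. For every $h\neq0$, at most $\rho$ matrices of the family are exceptional.

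Indeed, the tuples consisting of a polynomial $h$ and $\rho+1$ matrices exceptional for $h$ form a semi-algebraic set of dimension at most

$$\rho+(\rho+1)(ra-1)<(\rho+1)ra.$$

Its projection onto the matrices lies in the zero set of a fixed non-zero polynomial. Equality of two flats and a wrong dimension are also confined to such zero sets. The Schwartz–Zippel lemma and a union bound over $O(m^{\rho+1})$ tuples give (G). We assume (G) until the last paragraph of the proof.

*Step 4: a recursion tree.* Each vertex $v$ carries non-empty sets $I_v$ and $J_v$, and the root carries $I$ and $J$. Items are represented by $U_i,V_j$ at even depths and by $U_i^*,V_j^*$ at odd depths.

At $v$ we find $h_v\in\mathcal P\setminus\{0\}$ with the following property: on a side whose matrices have $a$ columns, each cell meets at most a fraction $C_1\Delta^{a-r}$ of the flats. Here $C_1$ depends only on $r$.

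To find it, sample both sides as in (F4) with $\varepsilon=\Delta^{-r}$, taking the whole side if it is small. The product of the two polynomials given by (F1) has the required property for the samples. By (F3), some polynomial with that property can be found in time $\mathrm{poly}(L,\log m)$. With probability at least $1/2$ it works for $I_v$ and $J_v$, after the constant is increased by one. We check this and repeat if necessary.

Each cell of $h_v$ gives a child of $v$, containing the regular items whose flats meet the cell. Children with an empty side are omitted. By (F2), after enlarging $C_1$, there are at most $C_1\Delta^{r-1}$ children.

Let $m_v=\max(|I_v|,|J_v|)$. Duality exchanges $r_1$ and $r_2$, so over two levels the size of each side is multiplied by at most $C_1^2\Delta^{-r}$. The sum of $m_v^\gamma$ over a level is therefore multiplied, over two levels, by at most

$$C_1^{2+2\gamma}\Delta^{2r-2-r\gamma}.$$

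Since $r\gamma>2r-2$, we can choose $\Delta$ to make this at most $1/4$. Then

$$\sum_{v\text{ at depth }d}m_v^\gamma=O(2^{-d}m^\gamma).\tag{3}$$

In particular, the depth of the tree is $O(\log m)$.

*Step 5: counting each pair once.* The children of a vertex may overlap, so we route each pair along one path. Every pair $(i,j)$ starts at the root. It moves to the lowest-numbered child that contains both items, and *stops* if there is none.

The *label* of an item at $v$ is its type if it is regular, and the item itself otherwise. Its *history* at $v$ is the sequence of its labels from the root to $v$. Whether a pair in $I_v\times J_v$ arrives at $v$ and stops there depends only on the two histories.

There are few histories. Items at $v$ are regular at all proper ancestors of $v$, and at most $\rho$ per side are exceptional at $v$. If $v$ has depth $d$, the history of any other item $i$ is determined by the signs of $O(d+1)$ polynomials of bounded degree in the $r^2$ entries of $U_i$ and $U_i^*$. The same holds for items $j$. By (F2), each side has $O((d+1)^{r^2})$ histories.

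For each pair of histories that stops at $v$, form the corresponding rectangle. If both last labels are types, they share no cell, so the sign is constant by Step 2 and (2). Otherwise one side is a single item, and we split the rectangle in two by evaluating all its signs. These rectangles partition $I\times J$. By (3), their weight is

$$\sum_{d\ge0}O\big((d+1)^{2r^2}2^{-d}m^\gamma\big)=O(m^\gamma).$$

The expected work at $v$ is $m_v\,\mathrm{poly}(L,\log m)$. As $\gamma>1$, (3) also gives the time bound. Finally, (G) was used only to bound time and weight. We restart whenever the weight bound, or four times the expected time bound, is exceeded. Each attempt succeeds with probability at least $1/2$. ■

Since the weight has the same form as the running time, the proposition can be applied again inside each rectangle.

**Lemma 1.** *Let $\varphi$ be a function on $I\times J$, and let $\tau_1<\dots<\tau_t$. Suppose that each $\varphi-\tau_l$ is a split determinant as in Proposition 2, divided by a function of known constant sign. Then $I\times J$ can be partitioned into rectangles on each of which $\varphi$ lies in one known interval among the $t+1$ determined by the thresholds. The weight is $O(tm^\gamma)$ and the expected time is $tm^\gamma\,\mathrm{poly}(L,\log m)$.*

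**Proof:** For each interval, apply Proposition 2 at its lower endpoint and keep the rectangles on which $\varphi$ is larger. Apply it inside these at the upper endpoint and keep those on which $\varphi$ is smaller. Infinite endpoints need no test. No threshold is attained, so each pair is kept exactly once. ■

## 5. Summing products of Gaussian factors

Let $A_1,\dots,A_N$ and $A'_1,\dots,A'_M$ be rational positive semidefinite matrices of order $k+1$. For a pair $(i,j)$ put $S=A_i+A'_j$, and assume that $S^\circ$ is always positive definite. Define

$$D=\det S^\circ,\qquad \mu=\frac{\det S}{D},\qquad K_{ij}=D^{-1/2}e^{-\mu}.\tag{4}$$

By (1), $\pi^{k/2}K_{ij}$ is the integral of the product of the two factors. For fixed $\eta>0$, write

$$\Phi_r(N,M)=\frac{NM}{\min(N,M)^{2/r-\eta}}.\tag{5}$$

For $r\ge2$, this is non-decreasing in each argument and is at least $\max(N,M)$.

**Proposition 3.** *Fix $k\ge1$ and $\eta>0$, and let all entries have length at most $L$. The vectors of row sums and of column sums of $K$ can be approximated by non-negative vectors with $\ell_1$ error at most*

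1. *$2^{-b}\sum_{i,j}K_{ij}$, in expected time $\Phi_{2k+2}(N,M)\,\mathrm{poly}(L,b,\log NM)$;*
2. *$2^{-b}$, in expected time $\Phi_{k+1}(N,M)\,\mathrm{poly}(L,b,\log NM)$.*

**Proof:** Put $d=k+1$. Let $r=2d$ in part 1 and $r=d$ in part 2, and let $\gamma=2-2/r+\eta$. Divide the larger index set into groups of at most $m=\min(N,M)$ items. It suffices to treat each resulting tile in time $m^\gamma\,\mathrm{poly}(L,b,\log m)$, after increasing $b$ by the logarithm of the number of tiles.

*Step 1: estimating $D$ and $\mu$ within constant factors.* Symmetric elimination writes $A_i$ as a sum of at most $d$ terms $c\,vv^{\mathsf T}$, with rational $v$ and rational $c>0$. Rounding each $c$ down to a power of $4$ gives a rational $d\times d$ matrix $E_i$ with

$$E_i^{\mathsf T}E_i\preceq A_i\preceq4E_i^{\mathsf T}E_i.$$

Define $E'_j$ likewise, and let $\Gamma$ be the $2d\times d$ matrix with $E_i$ stacked above $E'_j$. Choose $P=\mathrm{poly}(L)$ to bound the lengths of $D$, of $\mu$, and of all defined ratios of minors of $\Gamma$, the empty minor being $1$.

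We carry out Gaussian elimination with row pivoting on $\Gamma$ for all pairs together. Before stage $a$, the pivot rows $t_1,\dots,t_{a-1}$ and the signs of the non-zero pivots $u_1,\dots,u_{a-1}$ are constant on each current rectangle. The current entry in column $a$ and an unused row $t$ is

$$\varphi_t=\frac{\det\Gamma[t_1,\dots,t_{a-1},t\,;\,1,\dots,a]}{\det\Gamma[t_1,\dots,t_{a-1}\,;\,1,\dots,a-1]}.$$

The denominator is $u_1\cdots u_{a-1}$, so its sign is known. Subtracting $\tau$ from the last diagonal entry of the numerator changes the ratio to $\varphi_t-\tau$. The modified numerator is a split determinant of order at most $d$, because each row belongs to one item.

Apply Lemma 1 to each $\varphi_t$ in turn, with thresholds

$$\pm2^l(1+2^{-P}),\qquad l=-P-1,\dots,P.$$

None is attained, since their reduced numerators are multiples of $2^P+1$. The central interval contains no possible value except $0$, and the two unbounded intervals contain none. Thus, on each new rectangle, every $\varphi_t$ is either known to vanish or known in sign and within a factor $2$.

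Choose as $t_a$ a row whose interval is farthest from zero, and put $u_a=\varphi_{t_a}$. Then $|\varphi_t|\le2|u_a|$ for all unused $t$. For $a\le k$ we have $u_a\ne0$, since the first $k$ columns of $\Gamma$ are independent.

After $d$ stages, $\Gamma=\Lambda U$, where $U$ is upper triangular with diagonal $u_1,\dots,u_d$. The entries of $\Lambda$ have absolute value at most $2$, and its rows $t_1,\dots,t_d$ form a unit lower triangular matrix. If $u_d=0$, the last column of $\Lambda$ is taken to be the unit vector at $t_d$. The singular values of $\Lambda$ therefore lie between positive constants depending only on $k$. Hence

$$c^{-1}U^{\mathsf T}U\preceq S\preceq c\,U^{\mathsf T}U$$

for a constant $c$. Both $D$ and $\mu=\min_{\mathbf x}(\mathbf x,1)^{\mathsf T}S(\mathbf x,1)$ are monotone in this order. Their values for $U^{\mathsf T}U$ are $(u_1\cdots u_k)^2$ and $u_d^2$. So each final rectangle comes with rationals $D_0,\mu_0$ of length $O(P)$ such that, throughout it,

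$$D_0/C\le D\le D_0,\qquad \mu_0/C\le\mu\le\mu_0,\tag{6}$$

where $C\ge2$ is a constant. There were at most $2d^2$ nested applications of Lemma 1. The weight and the expected time are thus $m^\gamma\,\mathrm{poly}(L,\log m)$.

*Step 2: summing over a rectangle.* Put $\Theta=b+2P+2\lceil\log_2m\rceil+4$. Consider a rectangle on which (6) holds and $0\le\mu-l\le C\Theta$, for a known integer $l$ of length $O(P)$. Set $x=1-D/D_0$, which lies in $[0,1-1/C]$. Then

$$D^{-1/2}=D_0^{-1/2}(1-x)^{-1/2},\qquad \mu-l=\frac{\det S-lD}{D_0}\,(1-x)^{-1}.$$

Both series in $x$ converge geometrically. Truncating the second keeps its value in $[0,C\Theta]$, and $D_0^{-1/2}\le2^P$. Hence truncating these series and the exponential series after $O(\Theta)$ terms approximates $e^lK_{ij}$ within $2^{-\Theta-1}$.

The approximation is a polynomial of degree $\mathrm{poly}(\Theta)$ in the $2d^2$ entries of $A_i$ and $A'_j$. As $d$ is fixed, it has $\mathrm{poly}(\Theta)$ monomials. Each monomial is a function of $i$ times a function of $j$, so its row and column sums take a number of operations linear in the side of the rectangle.

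All coefficients and monomials are at most $2^{\mathrm{poly}(L,\Theta)}$ in absolute value. Fixed-point arithmetic with polynomially many bits therefore gives both vectors for $e^lK$, with $\ell_1$ error at most $2^{-\Theta}$ times the number of pairs in the rectangle.

*Step 3: part 2.* Discard the rectangles with $\mu_0>C\Theta$. On them $\mu>\Theta$, so they contribute at most $m^22^Pe^{-\Theta}\le2^{-b-1}$ in total. Apply Step 2 with $l=0$ to the others.

*Step 4: part 1.* Let $\mathbf e$ be the last unit vector and $\mathbb I$ the identity matrix of order $d$. Then

$$D\,(\mu-\tau)=\det(S-\tau\mathbf e\mathbf e^{\mathsf T})=\det\begin{pmatrix}\mathbb I&\mathbb I\\-A'_j&A_i-\tau\mathbf e\mathbf e^{\mathsf T}\end{pmatrix}.$$

This is a split determinant of order $2d$. It never vanishes for $\tau\in\mathbb Z+2^{-P}$, since $\mu$ has length at most $P$. A binary search with $O(P)$ uses of Proposition 2 finds an integer $l$ with $l<\min_{i,j}\mu<l+2$. Consequently

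$$\sum_{i,j}e^lK_{ij}\ge2^{-P-3}.$$

Use Proposition 2 once more to discard the pairs with $\mu>l+\Theta+2^{-P}$. They contribute at most $m^22^Pe^{-\Theta}\le2^{-b-P-4}$ to this sum. Refine the other rectangles by Step 1 and apply Step 2, which adds an error of at most $m^22^{-\Theta}\le2^{-b-P-4}$. The common factor $e^{-l}$ is kept in floating point.

In both parts, replacing negative outputs by zero does not increase the error. ■

## 6. Operations over interleaved CG-PDGs

Fix evidence with $p(\mathbf y)>0$. We *restrict* the graph by keeping only the observed state of each observed discrete variable, and by substituting every observed continuous value wherever it occurs. Each continuous node then stores a Gaussian factor.

Take one node for each variable in some set. The sum of their exponents $q$ is strictly convex in the unobserved continuous variables of that set, because the residuals $z-\alpha_\nu-\boldsymbol\beta_\nu^{\mathsf T}\mathbf u$ of these variables form a unit triangular system. This justifies each use of (1) below.

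**Definition 3 (Blocks).** *An edge $X\to X'$ of $F$ is* live *if an unobserved continuous variable at or above $X$ has a non-zero regression coefficient in some node of a variable at or below $X'$. A* block decomposition *is a partition of $F$ into connected subtrees, called* blocks, *such that no live edge joins two different blocks. The nodes of the top variable of a block are its* entry nodes.

The local functions of a block involve no unobserved continuous variable outside it. Let $\nu$ be an entry node of a block $B$, and let $\mathbf w$ be a configuration of the discrete variables of $B$ that agrees with the evidence. Together they determine one node for each variable of $B$. They also determine a set $\mathit{exit}(\nu,\mathbf w)$ containing one entry node of each child block.

Let $\kappa(\nu,\mathbf w)$ be the integral of the product of the selected local functions in $B$. Working upwards, define the *outflow*

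$$\mathit{ofl}(\nu)=\sum_{\mathbf w}\kappa(\nu,\mathbf w)\prod_{\nu'\in\mathit{exit}(\nu,\mathbf w)}\mathit{ofl}(\nu').\tag{7}$$

Let $\theta_\nu(\mathbf w)$ be the term of $\mathbf w$ in (7) divided by $\mathit{ofl}(\nu)$. If the outflow is zero, let $\theta_\nu$ be any distribution. Working downwards, put $\omega(\nu)=1$ at the roots and

$$\omega(\nu')=\sum_\nu\omega(\nu)\sum_{\mathbf w:\,\nu'\in\mathit{exit}(\nu,\mathbf w)}\theta_\nu(\mathbf w).\tag{8}$$

The next proposition carries the flow argument of [2, 3] over to blocks.

**Proposition 4.** *The product of the outflows of the roots is $p(\mathbf y)$. Given the evidence, a block is entered at $\nu$ and has discrete configuration $\mathbf w$ with probability $\omega(\nu)\theta_\nu(\mathbf w)$. Given this event as well, its unobserved continuous variables are Gaussian, with density proportional to the product of its selected local functions.*

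**Proof:** The subtrees below different child blocks involve disjoint sets of unobserved variables, and depend on the parent block only through their entry nodes. By induction, $\mathit{ofl}(\nu)$ is therefore the total mass of the product of the local functions in the subtree entered at $\nu$. This gives the first statement.

Now fix all variables outside this subtree. They determine $\nu$, and the conditional posterior density of the subtree is that same product divided by $\mathit{ofl}(\nu)$. Summing and integrating out the child subtrees leaves $\theta_\nu(\mathbf w)$ times the stated Gaussian density. By induction from the roots, (8) is the posterior probability of reaching $\nu'$. ■

Thus a continuous variable $Z$ has a posterior mixture with weights $\omega(\nu)\theta_\nu(\mathbf w)$. If its components have means $m_{\nu,\mathbf w}$ and variances $v_{\nu,\mathbf w}$, then

$$\mathrm{Var}(Z|\mathbf y)=\sum_{\nu,\mathbf w}\omega(\nu)\theta_\nu(\mathbf w)\Big(v_{\nu,\mathbf w}+\big(m_{\nu,\mathbf w}-\mathrm E[Z|\mathbf y]\big)^2\Big).$$

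This formula should replace [3, Eq. (28)], which squares the flows and omits the variation between component means.

In an ordinary CG-PDG, each block of the finest decomposition is either one discrete variable or a set of continuous ones. Proposition 4 then gives two linear passes, plus one Gaussian elimination for each continuous entry node, with no restriction on the evidence. In general, however, (7) has one term for each discrete configuration of the block. We use cuts to avoid listing these terms.

**Definition 4 (Cut).** *A* cut *of a block $B$ is a partition $B=B^+\cup B^-$, where $B^+$ is connected and contains the top variable, and $B^-$ may be empty.*

1. *Its* interface *consists of the unobserved continuous variables of $B^+$ that have a non-zero regression coefficient in some node of $B^-$.*
2. *$N_B$ and $M_B$ are the numbers of discrete configurations of $B^+$ and $B^-$ that agree with the evidence.*
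3. *An entry node and a configuration of $B^+$ determine the nodes reached at the topmost variables of $B^-$. The entry node together with this tuple of nodes is a* gate. *The number of distinct gates is $g_B$.*

We can now state the main result.

**Theorem 1.** *Fix an integer $k\ge1$ and $\eta>0$. Let $G$ be an interleaved CG-PDG over $n$ variables, and let $\mathbf y$ be any evidence with $p(\mathbf y)>0$. Suppose that all numerical inputs are rationals of length at most $L$, where $L\ge\log_2|G|$. Suppose also that a block decomposition is given, with a cut of each block whose interface has at most $k$ variables. Put*

$$\mathcal C_r=|G|+\sum_Bg_B\,\frac{N_BM_B}{\min(N_B,M_B)^{2/r-\eta}},\qquad \lambda=\max\{0,\log_2(1/p(\mathbf y))\}.$$

*Then one can compute $p(\mathbf y)$ with relative error at most $2^{-b}$, and the following quantities with absolute error at most $2^{-b}$:*

* *$P\{W=w|\mathbf y\}$, for every unobserved discrete $W$ and every state $w$;*
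* *$\mathrm E[Z|\mathbf y]$, $\mathrm{Var}(Z|\mathbf y)$ and the density $f(z|\mathbf y)$ at one given point, for every unobserved continuous $Z$.*

*This can be done in either of the expected times*

1. *$\mathcal C_{2k+2}\,\mathrm{poly}(n,L,b)$;*
2. *$\mathcal C_{k+1}\,\mathrm{poly}(n,L,b,\lambda)$.*

**Proof:** We refer to the two bounds as cases 1 and 2, with $r=2k+2$ and $r=k+1$ respectively. Put $Q=2^{nL+1}$. Every local density is at most $2^L$, and deleting the densities of the observed continuous variables leaves total mass at most one. Hence

$$\mathit{ofl}(\nu)\le Q/2,\qquad\sum_{\mathbf w}\kappa(\nu,\mathbf w)\le Q/2,\qquad\omega(\nu)\le Q\,\frac{\mathit{ofl}(\nu)}{p(\mathbf y)}.\tag{9}$$

For the last bound, $\omega(\nu)p(\mathbf y)$ equals $\mathit{ofl}(\nu)$ times the mass of the local functions outside the subtree, taken over the configurations that reach $\nu$.

Let $\varepsilon$ be a working accuracy, chosen in Step 3. Ordinary rounding errors are made negligible by carrying $\mathrm{poly}(n,L,\log(1/\varepsilon))$ bits.

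*Step 1: one entry node.* Let $\nu$ be an entry node of $B$. Suppose that approximate outflows of the child blocks are available, and use them in (7). We compute two tables of partial sums of its terms. The *upper table* is indexed by the configurations of $B^+$. The *lower table* is indexed by a gate of $\nu$ and a configuration of $B^-$.

Enumerate the configurations of $B^+$ and group them by gate. Fix a gate. Let $i$ range over its group, and let $j$ range over the configurations of $B^-$.

For each $i$, multiply the selected local functions in $B^+$ by the outflows of the exit nodes attached to $B^+$. Integrate out all unobserved continuous variables of $B^+$ except the interface $\mathbf x$. This gives a Gaussian factor $c_ie^{-q_i(\mathbf x)}$ with $q_i$ strictly convex.

For each $j$, do the same in $B^-$, integrating out all of its own unobserved continuous variables. This gives a factor $c'_je^{-q'_j(\mathbf x)}$, which does not depend on $i$ because the gate is fixed. If the interface has fewer than $k$ variables, pad the upper factors with independent standard normal densities. The term of $(i,j)$ in (7) is now

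$$c_ic'_j\int_{\mathbb R^k}e^{-q_i(\mathbf x)-q'_j(\mathbf x)}\,d\mathbf x.$$

Omit items whose coefficient is zero. Put $c=\max_ic_i$, add to $q_i$ a non-negative rational approximation of $\ln(c/c_i)$, and replace $c_i$ by $c$. Treat the lower factors in the same way, with $c'=\max_jc'_j$. Approximating these logarithms to $t$ binary places changes each term by a factor $1+O(2^{-t})$. The terms now form the matrix $cc'\pi^{k/2}K$, with $K$ as in (4).

The matrices passed to Proposition 3 have entries of polynomial length. In case 1 this holds because, by (1), the logarithm of every non-zero coefficient or outflow is at most $2^{\mathrm{poly}(n,L)}$ in absolute value. In case 2 we store outflows in fixed point. They remain at most $Q$ by Step 2, so we also have $cc'\le2^{\mathrm{poly}(n,L)}$.

Apply the corresponding part of Proposition 3 to every gate of $\nu$. With sufficient precision, both tables have $\ell_1$ error at most $\varepsilon$ times their total in case 1, and at most $\varepsilon$ in case 2. The expected cost per gate is

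$$\Phi_r(N_B,M_B)\,\mathrm{poly}(n,L,\log(1/\varepsilon)).$$

This includes the enumeration, since $\Phi_r\ge\max(N_B,M_B)$ and $\log_2(N_BM_B)\le nL$. The total of the upper table is our approximation of $\mathit{ofl}(\nu)$.

*Step 2: the upward pass.* Apply Step 1 to all entry nodes, children before parents.

In case 1, logarithmic errors add over child blocks, and each block contributes at most $2\varepsilon$. Every computed outflow, and the computed $p(\mathbf y)$, is therefore within a factor $e^{\pm2n\varepsilon}$ of its true value. Each table of $\nu$ is within $O(n\varepsilon)\,\mathit{ofl}(\nu)$ of the true table in $\ell_1$.

In case 2, suppose that the child outflows have absolute error at most $\delta'\le1$. By (9), they are at most $Q$, and the tables of $\nu$ have error at most $\varepsilon+nQ^{n+1}\delta'$. There are at most $n$ levels. So all tables, all outflows and $p(\mathbf y)$ have absolute error at most $\delta=2^{\mathrm{poly}(n,L)}\varepsilon$, provided that $\delta\le1$.

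*Step 3: the downward pass.* Normalise the computed tables, replacing a zero table by any distribution. For $\mathit{ofl}(\nu)>0$, let $\mathit{err}(\nu)$ be the larger $\ell_1$ error of its two normalised tables. Normalisation multiplies the error by at most $2/\mathit{ofl}(\nu)$. Thus $\mathit{err}(\nu)=O(n\varepsilon)$ in case 1. In case 2, (9) gives

$$\omega(\nu)\,\mathit{err}(\nu)\le2^{\lambda+1}Q\delta.$$

Nodes of zero outflow have $\omega(\nu)=0$.

Given $\nu$, each exit node and the state of each discrete variable of $B$ is determined by the index of one of the two tables. So (8) and all discrete marginals can be evaluated from the tables within the cost of Step 1.

Passing a distribution through a normalised table does not increase $\ell_1$ distance. Each block therefore adds at most $\sum_\nu\omega(\nu)\mathit{err}(\nu)$ to the error, the sum being over its entry nodes. There are at most $|G|\le2^L$ entry nodes in all. It suffices to take $\log_2(1/\varepsilon)=b+\mathrm{poly}(n,L)$ in case 1, and $\log_2(1/\varepsilon)=b+\lambda+\mathrm{poly}(n,L)$ in case 2.

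The value of $\lambda$ need not be known. For $t=1,2,4,\dots$, compute $p(\mathbf y)$ with absolute error $2^{-t}$ by Step 2, until the estimate exceeds $2^{1-t}$. At that point $\lambda\le t=O(\lambda+1)$.

*Step 4: continuous queries.* By Proposition 4, the posterior of $Z$ is a mixture of Gaussians whose means and positive variances are rationals of length $\mathrm{poly}(n,L)$. Its density and its first four moments are therefore bounded in absolute value by $2^{\mathrm{poly}(n,L)}$.

The density is $f(z|\mathbf y)=p(\mathbf y,z)/p(\mathbf y)$. Its numerator takes one more upward pass, with the same blocks and cuts.

For the moments, let $a\in\{-1,1\}$, and multiply every local function of $Z$ by $e^{-\xi(z-a)^2}$ for a small rational $\xi>0$. This preserves the blocks, the cuts, strict convexity and the first two bounds in (9). The upward pass therefore still applies, and it computes $p(\mathbf y)\,\mathrm E[e^{-\xi(Z-a)^2}|\mathbf y]$. For $u\ge0$,

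$$0\le u-\frac{1-e^{-\xi u}}{\xi}\le\frac{\xi u^2}{2}.$$

Taking $\xi=2^{-b-\mathrm{poly}(n,L)}$ thus yields $m_a=\mathrm E[(Z-a)^2|\mathbf y]$ to the required accuracy. Finally,

$$\mathrm E[Z|\mathbf y]=\frac{m_{-1}-m_1}{4},\qquad\mathrm{Var}(Z|\mathbf y)=\frac{m_{-1}+m_1}{2}-1-\mathrm E[Z|\mathbf y]^2.$$

These $O(n)$ further passes need $O(b)+\mathrm{poly}(n,L)$ bits of relative accuracy in case 1. In case 2 they need $O(b)+\lambda+\mathrm{poly}(n,L)$ bits of absolute accuracy, however small the numerators are. Summing the costs over all gates gives the stated bounds. ■

For an ordinary CG-PDG, the finest blocks and the cuts with $B^-=\emptyset$ give $\mathcal C_r=O(|G|)$. The gain appears when a block with $H=N_BM_B$ configurations has a balanced cut. Each gate then costs at most about $H^{1-1/r+\eta}$.

The parameter $\lambda$ is small under a weak condition. Suppose that just one configuration of positive probability, agreeing with the evidence, puts the observed continuous values at Mahalanobis distance $d$ from their mean. Its contribution to $p(\mathbf y)$ shows that $\lambda\le d^2+\mathrm{poly}(n,L)$.

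**Corollary 1.** *Fix $k\ge1$, $s\ge2$ and $\eta>0$. For the switching systems of Example 1, with rational inputs and any evidence with $p(\mathbf y)>0$, the outputs of Theorem 1 can be computed in either of the expected times*

$$s^{\left(\frac{2k+1}{2k+2}+\eta\right)T}\,\mathrm{poly}(n,L,b),\qquad s^{\left(\frac{k}{k+1}+\eta\right)T}\,\mathrm{poly}(n,L,b,\lambda).$$

**Proof:** Take the whole path as one block and cut it after step $t=\lceil T/2\rceil$. The interface is contained in $\mathbf Z_t$, there are at most $s$ gates, and $N_B,M_B\le s^t$. Apply Theorem 1. ■

## 7. Inference in CG Bayesian networks without a strong root

In a CG Bayesian network, discrete variables have only discrete parents. Each continuous variable has a Gaussian regression on its continuous parents for every configuration of its discrete parents.

Call a discrete variable with a continuous child a *switch*. When the continuous variables are connected, strong triangulation places all switches in one clique; see [6]. The route through [3, Theorem 2] then enumerates their configurations. An ordinary junction tree of small width is enough to do better.

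**Theorem 2.** *Fix $k\ge1$, $s\ge2$ and $\eta>0$. Consider a CG Bayesian network over $n$ variables, with positive variances, at most $s$ states per discrete variable, and evidence with $p(\mathbf y)>0$. Let all numerical inputs be rationals of length at most $L$. Suppose that a junction tree with at most $k$ variables per clique is given; it need not have a strong root. If the unobserved switches have $H$ joint configurations, then the outputs of Theorem 1 can be computed in either of the expected times*

$$H^{1-\frac1{3k+3}+\eta}\,\mathrm{poly}(n,L,b),\qquad H^{1-\frac2{3k+3}+\eta}\,\mathrm{poly}(n,L,b,\lambda).$$

**Proof:** Give each unobserved switch $W$ the load $\log|R(W)|$, and all other variables load zero. By the usual centroid argument in the junction tree, there is a clique $C$ such that each component of the moral graph without $C$ has at most half of the total load.

Group these components into two sides, each with at most two thirds of the load. If some component has at least one third, it forms one side. Otherwise, add components to one side until it reaches one third or none remain. A variable and its parents lie in the union of $C$ and one side, and we assign its local function to that side.

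Fix the discrete variables of $C$, in at most $s^k$ ways. Let $i$ and $j$ range over the $N$ and $M$ configurations of the unobserved switches on the two sides. Given $i$, every continuous local function assigned to the first side is a fixed Gaussian factor. The remaining unobserved discrete variables of that side occur only in probability tables, and are summed out in polynomial time along the junction tree. The same holds for $j$.

The exponent of the whole network is strictly convex in the unobserved continuous variables. Those belonging to one side occur only in its own factors, so (1) integrates them out. This leaves two Gaussian factors in the unobserved continuous variables of $C$, whose exponents have a strictly convex sum. As in Step 1 of the proof of Theorem 1, Proposition 3 now computes $p(\mathbf y)$, with relative error for $r=2k+2$ and with absolute error for $r=k+1$.

Since $NM\le H$ and $\max(N,M)\le H^{2/3}$,

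$$\Phi_r(N,M)=(NM)^{1-2/r}\max(N,M)^{2/r}\min(N,M)^\eta\le H^{1-2/(3r)+\eta}.$$

Each discrete marginal is a ratio $p(\mathbf y,w)/p(\mathbf y)$, and there are at most $ns$ of them. The continuous queries reduce to ratios of total masses as in Step 4 of that proof. All numerators are computed with the same separator, and $\lambda$ is bounded by the same doubling procedure. ■

## 8. A comparison with Hopcroft's problem

Hopcroft's problem asks whether one of $m$ points in $\mathbb R^k$ lies on one of $m$ hyperplanes. Chan and Zheng [16] solve it in $O(m^{2k/(k+1)})$ operations for fixed $k\ge2$. The inference problem of Theorem 1 contains its integer version.

**Proposition 5.** *Fix $k$. From an instance of Hopcroft's problem with integer data of length at most $L$, one can build an interleaved CG-PDG and evidence in time $m\,\mathrm{poly}(L,\log m)$, with the following properties. There is one block, with a cut that has one gate, at most $k$ interface variables, $N_B=m$ and $M_B=m+1$. Moreover, $\lambda=O(\log(m+1))$. Finally, $p(\mathbf y)\ge2$ if there is an incidence, and $p(\mathbf y)\le1/2$ otherwise.*

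**Proof:** Let the points be $\mathbf x_i$ and the hyperplanes be $\mathbf u_j^{\mathsf T}\mathbf x=v_j$. Use the path $W_1,\mathbf Z,W_2,Y$, with a single node for $W_2$, and cut before $W_2$. Let $W_1$ and $W_2$ be uniform on $m$ and $m+1$ states.

Given $W_1=i$, let $\mathbf Z\sim\mathcal N(\mathbf x_i,\sigma^2\mathbb I)$. Given $W_2=j\le m$, let $Y\sim\mathcal N(\mathbf u_j^{\mathsf T}\mathbf z-v_j,\sigma^2)$. For the last state let $Y\sim\mathcal N(0,1)$. Observe $Y=0$. The last state alone ensures that $p(\mathbf y)\ge(2\pi)^{-1/2}/(m+1)$.

Given $(i,j)$ with $j\le m$, the mean of $Y$ is the integer $\mathbf u_j^{\mathsf T}\mathbf x_i-v_j$, and its variance is $\sigma^2(1+\|\mathbf u_j\|^2)$. A Gaussian with non-zero integer mean has density at most $(2\pi e)^{-1/2}$ at zero. So, without an incidence, every component has density below $1/2$ there. With an incidence,

$$p(\mathbf y)\ge\frac{1}{m(m+1)\,\sigma\sqrt{2\pi(1+k4^L)}},$$

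which is at least $2$ for a suitable rational $\sigma$ of length $O(L+\log m)$. ■

On these instances, the second bound of Theorem 1 matches the exponent of [16] up to $\eta$. Any smaller exponent for inference would carry over to Hopcroft's problem on integers. Saha, Xu and Ye [18] show that, under the Strong Exponential Time Hypothesis, that problem needs time $m^{2-o(1)}$ in every efficiently constructible superconstant dimension. This suggests that the saving must tend to zero as $k$ grows. We do not claim that our exponents are optimal.

## 9. Concluding remarks

We have extended the inference theorem for CG-PDGs to arbitrary evidence and to graphs in which discrete and continuous variables are interleaved. Given a balanced cut with a fixed interface size and few gates, its queries can be answered to any precision in time sublinear in the number of Gaussian components. For generic switching systems of fixed state dimension, the running time at polynomial precision is exponentially smaller than the size of any ordinary CG-PDG for the model.

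Two questions remain. The first is whether the exponent $k/(k+1)$ holds for every $k$ without any dependence on $\lambda$. Our proof doubles the order of the determinants in order to compare components that all fit the evidence very badly. The second concerns networks with many separate continuous parts, where a strong junction tree may be much smaller than $H$. Theorem 2 does not show that its size can be beaten in that case.
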